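# Pure Differentially Private ERM at the Curvature-Optimal Rate in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth and strongly convex empirical risk minimization, Lin et al. (2024) achieve $\varepsilon$-pure differential privacy (DP) with excess risk $O(d^2G^2\ln(d\kappa)/(\alpha n\varepsilon^2))$ and $\tilde O(n(d^2\kappa^2+d^{3/2}\kappa^3))$ gradient queries. This risk charges every direction as if it were the flattest one. We show that the price of pure DP on a given dataset is instead $G^2(\operatorname{tr}H^{-1/2})^2/\varepsilon^2$, where $H$ is the Hessian of the total loss near its minimizer. This can be smaller by a factor of order $d^2$. Our algorithm, Shaped Objective Perturbation (SHOP), attains this risk without knowing $H$ once $n\varepsilon\gtrsim\kappa d\ln n$. It uses $\tilde O(n)$ gradients and Hessian-vector products. A local minimax lower bound matches the risk within $O(\ln d)$ in finite samples. As $n\to\infty$, the bounds match within a universal factor, which tends to one with the effective dimension. We give a parallel result for Gaussian DP. Under the assumptions of Lin et al. alone, we also remove all logarithms from their risk bounds, using $\tilde O(n+\sqrt{n\kappa})$ gradients.

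## 1 Introduction

Pure differential privacy bounds the privacy loss at every output, however unlikely. For strongly convex empirical risk minimization (ERM), its worst-case cost is of order $d^2G^2/(\alpha n\varepsilon^2)$, up to a logarithm (Bassily et al., 2014). Lin et al. (2024) reach this rate, again up to a logarithm, in time nearly linear in $n$. They do so by perturbing an MCMC sample from a Gibbs posterior.

The worst case is a loss that is equally flat in all $d$ directions. Many losses have only a few flat directions, and posterior sampling at a fixed temperature does not benefit from this. On a quadratic loss its risk at inverse temperature $\gamma$ is $d/(2\gamma)$, whatever the Hessian. One would like to fit the noise to the Hessian. But the Hessian is private, and its $d^2$ entries are expensive both to compute and to release. We therefore ask:

> *What is the best risk that pure DP permits on a given dataset, and can it be reached in nearly linear time?*

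We answer both questions for losses whose Hessian is stable near the minimizer.

### 1.1 Our Contributions

1. **A risk bound governed by the whole spectrum.** SHOP has excess risk $O(G^2(\operatorname{tr}H^{-1/2})^2/\varepsilon^2)$ under pure DP and $O(G^2\operatorname{tr}H^{-1}/\mu^2)$ under $\mu$-Gaussian DP. It makes $\tilde O(n)$ queries (Theorem 1). A simpler algorithm improves Theorem 3 of Lin et al. for all parameter values, with no further assumption (Theorem 2).
2. **Pure DP noise with a private covariance.** Lemma 1 gives pure DP noise whose shape depends on the data. The shape is never released, formed or diagonalized.
3. **Matching lower bounds.** Theorem 3 applies even to mechanisms that know all but a few records. Corollary 1 identifies the leading constant when the effective dimension is large.

### 1.2 Related Work

Near-optimal worst-case rates under pure DP are obtained by exponential mechanisms (Bassily et al., 2014; Ganesh et al., 2023; Lin et al., 2024). They are also obtained by purified noisy SGD, with $\tilde O(n^2\varepsilon^{3/2}/d)$ gradients (Lin et al., 2025). Iterated localization is due to Feldman et al. (2020). Asi et al. (2021) use it under pure DP, and Zhang et al. (2022) and Menart and Nikolov (2025) combine it with fast finite-sum solvers. Theorem 2 is an instance of that method with a schedule that loses no logarithm.

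SHOP builds on objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012), whose inexact versions are studied by Iyengar et al. (2019) and Watkins and Arora (2026). These methods use isotropic noise. Our last step, which hides numerical error under a small perturbation, is the idea of Iyengar et al. (2019) and of the ASAP method of Lin et al. (2024). Local minimax benchmarks for private estimation are studied by Asi and Duchi (2020).

Fitting noise to a *public* geometry is well studied (Hardt and Talwar, 2010; Bhaskara et al., 2012; Nikolov and Tang, 2024). If $H$ were public, independent Laplace coordinates in its eigenbasis, of the kind used by Lin and Reimherr (2024), would give our rate up to a constant. To our knowledge, no earlier ERM algorithm attains this rate with a private Hessian. Our lower bounds adapt the packing method of Hardt and Talwar and the reduction to data-independent noise of Bhaskara et al.

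## 2 Problem Setup and Preliminaries

**Symbols and notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|z\|_W^2=z^\top Wz$, and $\mathbb B(x,r)$ for a closed ball. The domain $\Theta\subseteq\mathbb R^d$ is closed and convex, with projection $\Pi$. The letters $C,c,C_0,C_1$ denote universal constants. To treat both privacy notions together, put

$$(p,s)=(\varepsilon,\ d/\varepsilon)\ \text{ for pure DP},\qquad (p,s)=(\mu,\ \sqrt d/\mu)\ \text{ for Gaussian DP}.$$

The notation $\tilde O$ hides only polylogarithmic factors in $n,d,\kappa,p$ and $1/p$.

### 2.1 Private Empirical Risk Minimization

Let $\mathcal L_D=\sum_{x\in D}\ell_x$, and let $\theta^*$ minimize it over $\Theta$. We drop $D$ when it is clear. The excess risk of an output $\hat\theta\in\Theta$ is $\mathbb E\mathcal L(\hat\theta)-\mathcal L(\theta^*)$.

**Assumption 1 (Losses).** Each $\ell_x$ is convex and $\beta$-smooth on $\mathbb R^d$, with $\|\nabla\ell_x\|\le G$ on $\Theta$. Every dataset has at most $2n$ records and an $\alpha n$-strongly convex total loss. The numbers $n\ge2,G,\alpha,\beta$ are public, and $\kappa=\beta/\alpha\ge1$.

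This covers the $\alpha$-strongly convex individual losses of Lin et al. (2024) for all sizes $n\le|D|\le2n$. As in their analysis, neighboring datasets differ by adding or removing one record.

A *query* evaluates a gradient or a Hessian-vector product of one $\ell_x$. The two have comparable cost under automatic differentiation (Pearlmutter, 1994). We use exact real arithmetic. Our algorithms spend $O(d)$ operations and $O(1)$ projections per query. The projections are onto $\Theta$ or its intersection with a ball.

**Normalization.** In all algorithms, lemmas and proofs we measure $\theta$ in units of $G/(\alpha n)$ and losses in units of $G^2/(\alpha n)$. Then

$$G=\alpha n=1,\qquad \beta=\kappa/n,\qquad I\preceq\nabla^2\mathcal L\preceq2\kappa I .$$

On $\Theta$ the function $\mathcal L$ is $2n$-Lipschitz. Hence $\operatorname{Diam}(\Theta)\le4n$, and every excess loss is at most $2n^2$. Theorems are stated in the original units.

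### 2.2 Privacy Definitions

A mechanism $\mathcal M$ is *$p$-private* if $\mathbb P[\mathcal M(D)\in E]\le\phi(\mathbb P[\mathcal M(D')\in E])$ for all neighbors $D,D'$ and events $E$. For $\varepsilon$-DP, $\phi(x)=e^\varepsilon x$ (Dwork et al., 2006). For $\mu$-Gaussian DP (GDP), $\phi(x)=\Phi(\Phi^{-1}(x)+\mu)$, where $\Phi$ is the standard normal distribution function (Dong et al., 2022). Since $\phi$ is concave, the inequality passes to mixtures and to test functions with values in $[0,1]$.

Let $\mathrm{Lap}(a)$ have density proportional to $e^{-a\|z\|}$ on $\mathbb R^d$. Its covariance is $(d+1)a^{-2}I$. Let $\mathsf N(p)$ denote $\mathrm{Lap}(\varepsilon)$ or $\mathcal N(0,\mu^{-2}I)$, according to the privacy notion. Then $\mathbb E\|\mathsf N(p)\|^2\le2s^2$, and $\|\mathsf N(p)\|\le Cs\ln n$ with probability at least $1-n^{-10}$.

We use the following standard facts.

- **(F1)** Privacy parameters at most add under adaptive composition. They are multiplied by $k$ for groups of $k$ records.
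- **(F2)** Suppose all possible values of $X_D$ and $X_{D'}$ are within distance $\Gamma$ for neighbors $D,D'$. Then $X_D+\Gamma\,\mathsf N(p)$ is $p$-private.
- **(F3)** If two $\lambda$-strongly convex functions have gradients within $\Gamma$ of each other on a closed convex set, their minimizers over that set are within $\Gamma/\lambda$.
- **(F4)** $\varepsilon$-DP implies $2\Phi^{-1}(e^\varepsilon/(1+e^\varepsilon))$-GDP (Lin et al., 2024, Appendix A). For $\varepsilon\le1/4$, this parameter is at most $4\varepsilon/3$.

## 3 Technical Tools

### 3.1 Overview: Why the square root of the Hessian?

This subsection is motivation only. Minimizing a quadratic loss plus a random term $\langle Z,\theta\rangle$ costs $\frac12\operatorname{tr}(H^{-1}\Sigma)$, where $\Sigma$ is the covariance of $Z$. For pure DP we want the log-density of $Z$ to be $\varepsilon$-Lipschitz. By the Cramér–Rao inequality, this forces $\operatorname{tr}\Sigma^{-1}\le\varepsilon^2$. The best covariance under this constraint is

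$$\Sigma=\varepsilon^{-2}(\operatorname{tr}H^{-1/2})\,H^{1/2}.$$

The output then has covariance proportional to $H^{-3/2}$. This lies between the $H^{-1}$ of posterior sampling and the $H^{-2}$ of objective perturbation.

There are three obstacles. A Gaussian log-density is not Lipschitz. The matrix $\Sigma$ depends on the data. Finally, a fast randomized check of $\operatorname{tr}\Sigma^{-1}\le\varepsilon^2$ sometimes fails, while pure DP permits no failure probability. One rejection sampler removes all three.

### 3.2 Pure DP Noise with a Private Covariance

**Algorithm 1: Shaped noise**

*Input:* $\Sigma\succ0$, $L>0$, $\eta\in(0,1/2]$, and a tolerance $\nu\in[0,1/d]$. Put $a^2=(1-\eta)L^2$ and $\lambda_0=6/(\eta L^2)$.

1. Draw $\lambda\ge0$ with density $w(\lambda)=2\lambda_0^{-1}(1+\lambda/\lambda_0)^{-3}$, and draw $\xi\sim\mathcal N(0,I)$.
2. Compute $\tilde Q\in[Q,(1+\nu)Q]$, where $Q=\xi^\top(\Sigma+\lambda I)^{-1}\xi$. If $\tilde Q>a^2$, return to step 1.
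3. Output $Z=\Sigma^{1/2}\xi'+\sqrt\lambda\,\xi''$, with fresh standard Gaussian vectors $\xi',\xi''$.

The acceptance probability in step 2 contains a determinant that cancels the one in the Gaussian density of step 3. This makes the privacy guarantee valid for every $\Sigma$.

**Lemma 1 (Shaped noise).** Let $f_\Sigma$ be the output density of Algorithm 1.

1. For all $\Sigma,\Sigma'\succ0$ and all $z,z'$,
$$f_\Sigma(z)\le\exp\big(L\|z-z'\|+2L^2\|\Sigma-\Sigma'\|+\nu d\big)\,f_{\Sigma'}(z').$$
2. The expected number of rounds is at most $100(1+d)^2$. If $\operatorname{tr}\Sigma^{-1}\le a^2$, it is at most $100$, and
$$\mathbb E ZZ^\top\preceq\Sigma+\frac{600}{\eta L^2}I.$$

### 3.3 From Noise to Minimizers

The next lemma is the change of variables behind objective perturbation. It allows constraints and data-dependent noise.

**Lemma 2 (Random linear terms).** Let $F,F'$ be differentiable and $1$-strongly convex on a closed convex set $\mathcal K$. Write $\theta_F(z)=\arg\min_{\mathcal K}(F+\langle z,\cdot\rangle)$. Suppose that on $\mathcal K$ the map $g=\nabla F'-\nabla F$ has norm at most $\Gamma$ and is $\beta$-Lipschitz, with $\beta\le1/2$. Let $Z,Z'$ have densities with $f(z)\le e^{\varepsilon'}f'(z')$ whenever $\|z-z'\|\le\Gamma$. Then, for every event $E$,

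$$\mathbb P[\theta_F(Z)\in E]\le e^{\varepsilon'+2\beta d}\,\mathbb P[\theta_{F'}(Z')\in E].$$

Both lemmas are proved in Appendix A.

## 4 Main Results: Shaped Objective Perturbation (SHOP)

### 4.1 SHOP and Its End-to-End Guarantees

SHOP first localizes to a ball. It then releases a single number describing the Hessian, and solves one perturbed problem. All numerical tolerances below hold with certainty (Appendix B).

**Algorithm 2: SHOP**

*Input:* $D$, $p\le1$ and $\eta\in(0,1/12]$. Put $L=(1-6\eta)p$, $R=C_1s\ln(n)/\eta$ and $\Delta=n^{-10}$.

1. Compute $x$ within $1/2$ of $\theta^*$. Set $\theta_0=\Pi(x+2\mathsf N(\eta p))$ and $\mathcal K=\Theta\cap\mathbb B(\theta_0,R)$.
2. *For pure DP,* let $A=\nabla^2\mathcal L(\theta_0)$, accessed only through queries.
   - (a) Draw $M=\lceil C_1\eta^{-2}\ln n\rceil$ standard Gaussian vectors $\xi_i$. Compute $\ln\big(\frac1M\sum_i\xi_i^\top A^{-1/2}\xi_i\big)$ within $\beta/4$, and add scalar Laplace noise of scale $\beta/(\eta\varepsilon)$. Exponentiate and clip to $[d/\sqrt{2\kappa},d]$. Call the result $T$.
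   - (b) Let $Z$ be the output of Algorithm 1 with parameters $L,\eta$, $\nu=\eta\varepsilon/d$, and
   $$\Sigma=t\,(A^{-1}+\omega^2I)^{-1/2},\qquad t=\frac{(1+3\eta)T}{(1-\eta)L^2},\qquad\omega=\frac{\eta T}{d}.$$
3. *For GDP,* let $Z=Z_1+Z_2$, with independent $Z_1\sim\mathcal N(0,L^{-2}I)$ and $Z_2\sim\beta R\,\mathrm{Lap}(\eta\mu)$.
4. Compute $\tilde\theta$ within $\Delta$ of $\theta_Z=\arg\min_{\mathcal K}(\mathcal L+\langle Z,\cdot\rangle)$. Return $\hat\theta=\Pi(\tilde\theta+2\Delta\,\mathrm{Lap}(\eta p))$.

The following assumption concerns only the dataset at hand. It is not used for privacy, and the algorithm knows neither $H$ nor $b$.

**Assumption 2 (Local curvature).** There are $H\succ0$ and $b\ge1$ such that $H\preceq\nabla^2\mathcal L_D\preceq bH$ on $\Theta\cap\mathbb B(\theta^*,2RG/(\alpha n))$.

Quadratic losses satisfy this with $b=1$. Losses with uniformly Lipschitz Hessians satisfy it with $b\to1$ as $n\to\infty$, because the ball shrinks.

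**Theorem 1 (Guarantees for SHOP).** Let Assumption 1 hold with twice continuously differentiable losses. Let $p\le1$, $\eta\in(0,1/12]$, and

$$np\ \ge\ C_0\,\eta^{-3}\kappa d\ln n. \tag{1}$$

1. SHOP is $\varepsilon$-pure DP (or $\mu$-GDP).
2. Its excess risk is at most $C\eta^{-1}s^2G^2/(\alpha n)$ on every dataset. Under Assumption 2, in the pure DP case,
$$\mathbb E\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le\frac{G^2}{2\varepsilon^2}\Big[(1+C\eta)\sqrt b\,\big(\operatorname{tr}H^{-1/2}\big)^2+\frac C\eta\operatorname{tr}H^{-1}\Big].$$
In the GDP case,
$$\mathbb E\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le(1+C\eta)\frac{G^2\operatorname{tr}H^{-1}}{2\mu^2}.$$
3. Its expected number of queries is $\tilde O(n/\eta^2)$.

The proof is in Appendix C. Since $\operatorname{tr}H^{-1}\le(\operatorname{tr}H^{-1/2})^2$, taking $\eta=1/12$ gives pure DP risk $O(\sqrt b\,G^2(\operatorname{tr}H^{-1/2})^2/\varepsilon^2)$.

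When condition (1) fails, or only gradients are available, the following result applies. Its algorithm and proof are in Appendix D.

**Theorem 2 (All parameter values).** Under Assumption 1, for every $p>0$ there is an algorithm with the following properties.

1. It is $\varepsilon$-pure DP (or $\mu$-GDP).
2. Its excess risk is at most $336\,d^2G^2/(\alpha n\varepsilon^2)$ (or $336\,dG^2/(\alpha n\mu^2)$).
3. It makes $\tilde O(n+\sqrt{n\kappa})$ gradient queries in expectation.

### 4.2 Optimality on Each Dataset

Fix $D$. Consider the datasets obtained by adding at most $k$ linear losses $-\langle v,\theta\rangle$ with $\|v\|\le G$. They all have the same Hessian as $D$. Let $\mathcal R_k(D)$ be the infimum, over $p$-private mechanisms, of the worst excess risk on this family. The mechanism may be designed with full knowledge of $D$.

**Theorem 3 (Local lower bounds).** Let $p\le1$ and $|D|+k\le2n$. Suppose $\mathbb B(\theta^*,4kG/(\alpha n))\subseteq\Theta$, and $\nabla^2\mathcal L_D\preceq H$ on this ball. Let $h_1\le\dots\le h_d$ be the eigenvalues of $H$.

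1. If $k\ge d/p$, then under pure DP
$$\mathcal R_k(D)\ge\frac{cG^2}{\varepsilon^2}\sum_{j=1}^d\frac j{h_j}\ge\frac{cG^2(\operatorname{tr}H^{-1/2})^2}{\varepsilon^2(1+\ln d)}.$$
Under GDP, $\mathcal R_k(D)\ge cG^2\operatorname{tr}H^{-1}/\mu^2$.
2. For each $\eta\in(0,1)$ there is $k_0$, depending only on $\eta$, $p$ and $H/(\alpha n)$, such that the following holds for $k\ge k_0$. Under pure DP,
$$\mathcal R_k(D)\ge(1-\eta)\frac{G^2}{2\varepsilon^2}\Big(\max\Big\{\tfrac18\operatorname{tr}H^{-1/2},\ \operatorname{tr}H^{-1/2}-\sqrt{2\varepsilon\operatorname{tr}H^{-1}}\Big\}\Big)^2.$$
Under GDP, $\mathcal R_k(D)\ge(1-\eta)\,G^2\operatorname{tr}H^{-1}/\big(2(e^{\mu^2}-1)\big)$.

**Corollary 1 (The leading constant).** Fix $d,G,\alpha,\beta$ and $\varepsilon\le1$, and let the losses have uniformly Lipschitz Hessians. Let $D_n$ have $n$ records and minimizers $\theta_n^*$ bounded away from the boundary of $\Theta$. Suppose $\nabla^2\mathcal L_{D_n}(\theta_n^*)/n\to\bar H$, and put $d_{\rm eff}=(\operatorname{tr}\bar H^{-1/2})^2/\operatorname{tr}\bar H^{-1}\ge1$. If $k\to\infty$ and $k=o(n)$, then under pure DP every limit point of

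$$\mathcal R_k(D_n)\Big/\frac{G^2(\operatorname{tr}\bar H^{-1/2})^2}{2n\varepsilon^2}$$

lies between $\max\{1/64,\,1-Cd_{\rm eff}^{-1/2}\}$ and $1+Cd_{\rm eff}^{-1/2}$. SHOP satisfies the upper bound.

Both results are proved in Appendix E.

**Comparing to the existing work.** The table lists pure DP risks in units of $G^2/\varepsilon^2$, up to constants. Its last column is for a quadratic loss with $H=\alpha n\operatorname{diag}(1,d^2,\dots,d^2)$, an interior minimizer and large $n$.

| Method | Excess risk | Queries, up to logarithms | Example |
|---|---|---|---|
| Localized ASAP (Lin et al., 2024) | $d^2\ln(d\kappa)/(\alpha n)$ | $n(d^2\kappa^2+d^{3/2}\kappa^3)$ | $d^2\ln d/(\alpha n)$ |
| Purified SGD (Lin et al., 2025) | $\tilde O(d^2/(\alpha n))$ | $n^2\varepsilon^{3/2}/d$ | $\tilde O(d^2/(\alpha n))$ |
| Isotropic objective perturbation, under (1) | $d\operatorname{tr}H^{-1}$ | $n$ | $d/(\alpha n)$ |
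| Theorem 2, all parameters | $d^2/(\alpha n)$ | $n+\sqrt{n\kappa}$ | $d^2/(\alpha n)$ |
| SHOP, under (1) | $(\operatorname{tr}H^{-1/2})^2$ | $n$ | $1/(\alpha n)$ |

By Cauchy–Schwarz, $(\operatorname{tr}H^{-1/2})^2\le d\operatorname{tr}H^{-1}$ for every $H$. For power-law spectra $h_j=\alpha n j^q$ with fixed $q\ge0$, $q\ne2$, part 1 of Theorem 3 already matches SHOP up to a factor depending only on $q$.

## 5 Conclusion

The local cost of pure DP in smooth strongly convex ERM is governed by $(\operatorname{tr}H^{-1/2})^2$, and that of Gaussian DP by $\operatorname{tr}H^{-1}$. SHOP reaches both with a nearly linear number of queries, without releasing the Hessian.

**Limitations.** The spectral bound under pure DP needs Hessian-vector products, condition (1) and a locally stable Hessian. For neighborhoods of size $d/\varepsilon$, a gap of up to $O(\ln d)$ remains. Part 2 of Theorem 3 closes it only for large neighborhoods, and we give no explicit bound on $k_0$. The lower bounds concern interior minimizers. We do not address nonsmooth losses or finite-precision arithmetic.

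# Appendix

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** First let $\nu=0$, and write $\Sigma_\lambda=\Sigma+\lambda I$. Given $\lambda$, a round accepts with the probability that a $\mathcal N(0,\Sigma_\lambda^{-1})$ vector has norm at most $a$. Multiply this probability by the density of $\mathcal N(0,\Sigma_\lambda)$. The determinants cancel, so $f_\Sigma=q_\Sigma/\int q_\Sigma$, where

$$q_\Sigma(z)=\int_0^\infty K(\lambda)E(\lambda,z)\,d\lambda,$$

$$K(\lambda)=w(\lambda)\int_{\|u\|\le a}e^{-u^\top\Sigma_\lambda u/2}\,du,\qquad E(\lambda,z)=e^{-z^\top\Sigma_\lambda^{-1}z/2}.$$

*Changing $z$.* We have $-w'/w\le3/\lambda_0=\eta L^2/2$. Hence

$$0\le-K'\le\tfrac12(\eta L^2+a^2)K=\tfrac12L^2K.$$

Put $v=\Sigma_\lambda^{-1}z$. Then $\nabla_zE=-vE$ and $\partial_\lambda E=\frac12\|v\|^2E$. This is the Gaussian identity underlying the gradient estimate of Li and Yau (1986). Since $KE\to0$ as $\lambda\to\infty$, integration by parts gives

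$$\int_0^\infty\|v\|^2KE\,d\lambda=-2K(0)E(0,z)-2\int_0^\infty K'E\,d\lambda\le L^2q_\Sigma(z).$$

By Cauchy–Schwarz, $\|\nabla q_\Sigma\|\le Lq_\Sigma$. Thus $\ln f_\Sigma$ is $L$-Lipschitz.

*Changing $\Sigma$.* Let $\delta=\|\Sigma-\Sigma'\|$. Then

$$\Sigma_\lambda\preceq\Sigma'_{\lambda+\delta}\preceq\Sigma_\lambda+2\delta I.$$

Replace $(\Sigma,\lambda)$ by $(\Sigma',\lambda+\delta)$ in the integrand. The factor $E$ does not decrease. The integral over $u$ loses a factor of at most $e^{a^2\delta}$, and $w$ loses a factor of at most $e^{\eta L^2\delta/2}$. Therefore $q_\Sigma\le e^{L^2\delta}q_{\Sigma'}$. The symmetric inequality bounds the ratio of normalizing constants, so $f_\Sigma\le e^{2L^2\delta}f_{\Sigma'}$.

*Inexact tests.* For $r\le1$, scaling a set by $r$ multiplies its standard Gaussian measure by at least $r^d$. The inexact test accepts whenever $Q\le a^2/(1+\nu)$ and rejects whenever $Q>a^2$. For each $\lambda$, its acceptance probability is therefore between $e^{-\nu d/2}$ and $1$ times the exact one. After normalization, the output density is within a factor $e^{\pm\nu d/2}$ of the exact density. This proves part 1.

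*Acceptance and moments.* Fix $\lambda$ and write $X=Q-\mathbb EQ=\sum_jc_j(\xi_j^2-1)$ in an eigenbasis. Then $\mathbb EX^2=2\sum c_j^2$, and

$$\mathbb EX^4=12\Big(\sum c_j^2\Big)^2+48\sum c_j^4\le15(\mathbb EX^2)^2.$$

Hölder's inequality gives $(\mathbb E|X|)^2\ge(\mathbb EX^2)^3/\mathbb EX^4\ge\mathbb EX^2/15$. Since $X$ is centered, $\frac12\mathbb E|X|\le(\mathbb EX^2\cdot\mathbb P[X\le0])^{1/2}$. Hence $\mathbb P[X\le0]\ge1/60$.

Whenever $\operatorname{tr}\Sigma_\lambda^{-1}\le a^2$, a round thus accepts with probability at least $e^{-1/2}/60\ge1/100$. This condition always holds for $\lambda\ge d/a^2$. That event has probability $(1+d/(a^2\lambda_0))^{-2}\ge(1+d)^{-2}$, which gives the general bound on the number of rounds.

If $\operatorname{tr}\Sigma^{-1}\le a^2$, the condition holds for every $\lambda$. The mean of $w$ is $\lambda_0$, so the accepted $\lambda$ has mean at most $100\lambda_0$. This proves part 2. ∎

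**Proof of Lemma 2.** Put $\Psi(z)=z-g(\theta_F(z))$. At the point $\theta_F(z)$, the functions $F+\langle z,\cdot\rangle$ and $F'+\langle\Psi(z),\cdot\rangle$ have the same gradient. First-order optimality gives $\theta_{F'}(\Psi(z))=\theta_F(z)$.

By (F3), $\theta_F$ is $1$-Lipschitz, so $\Psi$ is the identity plus a $\beta$-Lipschitz map. It is therefore injective, and its Jacobian determinant has absolute value at least $(1-\beta)^d\ge e^{-2\beta d}$ almost everywhere. For $U=\theta_F^{-1}(E)$, the area formula gives

$$\int_Uf\le e^{\varepsilon'}\int_Uf'\circ\Psi\le e^{\varepsilon'+2\beta d}\int_{\Psi(U)}f'.$$

Finally, $\Psi(U)\subseteq\theta_{F'}^{-1}(E)$. ∎

## B Numerical Subroutines

Privacy requires error bounds that never fail. In both subroutines below the tolerance is met with certainty, and the running time is bounded in expectation.

**Certified minimization.** Consider $F+h$, where $F$ is a $1$-strongly convex sum of at most $2n$ convex $\beta$-smooth functions. The known term $h$ consists of a linear function, a nonnegative multiple of $\|\theta\|^2$ and a convex constraint. We use the Varag method of Lan et al. (2019). From a point with optimality gap and squared distance at most $r$, it reaches expected gap $\tau<r$ with $O((n+\sqrt{n\kappa})\log(n\kappa r/\tau))$ gradient queries.

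Let $P$ be the proximal gradient map with step $1/(2\kappa)$. It is a $(1-1/(2\kappa))$-contraction that fixes the minimizer $x^*$. Therefore

$$\|x-x^*\|\le2\kappa\|x-Px\|\le4\kappa\|x-x^*\|.$$

For a tolerance $\delta$, run Varag with $\tau=\delta^2/(64\kappa^2)$. Accept its output if $2\kappa\|x-Px\|\le\delta$, and otherwise repeat. An accepted point is within $\delta$ of $x^*$. By strong convexity and Markov's inequality, each attempt succeeds with probability at least $1/2$.

Applied to a quadratic, this procedure solves $(A+rI)x=y$ for any $r\ge0$ using Hessian-vector queries. We call this a *shifted solve*.

**Matrix functions.** We reduce matrix functions to shifted solves, a strategy also used by Frostig et al. (2016). For $y>0$, $\lambda\ge0$ and $q\in\{1/2,3/4\}$,

$$y^{-q}=\frac{\sin\pi q}{\pi}\int_0^\infty\frac{r^{-q}\,dr}{y+r},\qquad\frac1{\sqrt y+\lambda}=\frac1\pi\int_0^\infty\frac{\sqrt r\,dr}{(r+\lambda^2)(y+r)}.$$

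Substitute $r=e^x$. Each integrand is analytic for $|\operatorname{Im}x|\le\pi/2$. In this strip $\operatorname{Re}r\ge0$, so its modulus is at most twice its value at $\operatorname{Re}x$.

Theorem 5.1 of Trefethen and Weideman (2014) concerns functions that are analytic and tend uniformly to zero in a strip of half-width $\rho$. If their absolute integrals along horizontal lines are at most $B$, the trapezoidal rule with step $\tau$ has error at most $2B/(e^{2\pi\rho/\tau}-1)$. Here this is a relative error of at most $4/(e^{\pi^2/\tau}-1)$.

Both integrands decay exponentially in $x$, so the sums can be truncated. Relative error $\delta$, uniformly for $y\in[y_-,y_+]$, then needs a number of nodes polylogarithmic in $1/\delta$, $1/y_-$, $y_+$ and $1+\lambda$.

Apply these rules to $A$ and to $\Sigma^2=t^2A(I+\omega^2A)^{-1}$. We have

$$(\Sigma^2+rI)^{-1}=(I+\omega^2A)\big((t^2+r\omega^2)A+rI\big)^{-1},\qquad\Sigma^{1/2}=\Sigma^2(\Sigma^2)^{-3/4}.$$

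Thus $A^{-1/2}$, $(\Sigma+\lambda I)^{-1}$ and $\Sigma^{1/2}$ can each be applied to a vector with polylogarithmically many shifted solves. By (1) and the clipping of $T$, the spectra of $A$ and $\Sigma$ lie in $[n^{-C},n^C]$. The absolute tolerances of the solves therefore give the relative tolerances required in Algorithms 1 and 2 at logarithmic cost.

The vector $Z$ is never computed exactly. Since $\theta_Z$ is $1$-Lipschitz in $Z$, it suffices to compute $Z$ within $\Delta/2$ and then minimize within $\Delta/2$.

## C Proof of Theorem 1

We fix $C_1$ large, and then $C_0$ large in terms of $C_1$. In normalized units, condition (1) reads

$$\beta d\le\frac{\eta^3p}{C_0\ln n}. \tag{2}$$

**Privacy of steps 1 and 4.** Step 1 is $\eta p$-private by (F2) and (F3). From now on we condition on $\theta_0$.

The noise in step 4 has an $\eta p/(2\Delta)$-Lipschitz log-density, and $\|\tilde\theta-\theta_Z\|\le\Delta$ with certainty. Replacing $\theta_Z$ by $\tilde\theta$ therefore changes the density of the noisy point by a factor within $e^{\pm\eta p/2}$. So if $\theta_Z$ is $\varepsilon'$-DP, the output is $(\varepsilon'+\eta p)$-DP.

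**Privacy in the pure DP case.** Let $D'$ be $D$ with one added record. Then $A\preceq A'\preceq A+\beta I\preceq(1+\beta)A$. The map $X\mapsto X^{-1/2}$ reverses the semidefinite order. For fixed probes $\xi_i$, the logarithm in step 2(a) therefore changes by at most $\beta/2$. Its computed value changes by at most $\beta$. Hence $T$ is $\eta\varepsilon$-DP, and we condition on it.

The same monotonicity gives $\Sigma\preceq\Sigma'\preceq\sqrt{1+\beta}\,\Sigma$. Also $\|\Sigma\|\le t/\omega$. By (2),

$$2L^2\|\Sigma-\Sigma'\|\le\frac{L^2\beta t}{\omega}=\frac{(1+3\eta)\beta d}{(1-\eta)\eta}\le\eta\varepsilon.$$

Lemma 1 now gives $f_\Sigma(z)\le e^{L+2\eta\varepsilon}f_{\Sigma'}(z')$ for $\|z-z'\|\le1$, and the same with $D$ and $D'$ exchanged. By Lemma 2 and $2\beta d\le\eta\varepsilon$, the point $\theta_Z$ is $(L+3\eta\varepsilon)$-DP. Adding the costs of steps 1, 2(a) and 4 gives $L+6\eta\varepsilon=\varepsilon$. This argument does not require $\theta_0$ or $T$ to be accurate.

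**Privacy in the GDP case.** The vector $\hat g=\nabla\mathcal L_D(\theta_0)+Z_1$ is $L$-GDP. Given $\hat g$, the point $\theta_Z$ minimizes $F_D+\langle Z_2,\cdot\rangle$ over $\mathcal K$, where

$$F_D(\theta)=\mathcal L_D(\theta)+\langle\hat g-\nabla\mathcal L_D(\theta_0),\theta\rangle.$$

For neighbors, $\nabla F_{D'}-\nabla F_D=\pm(\nabla\ell_x(\cdot)-\nabla\ell_x(\theta_0))$. This map is $\beta$-Lipschitz and has norm at most $\beta R$ on $\mathcal K$. By Lemma 2 and (2), $\theta_Z$ is $2\eta\mu$-DP given $\hat g$. The output is then $3\eta\mu$-DP given $\hat g$, and hence $4\eta\mu$-GDP by (F4). The total is at most $\eta\mu+L+4\eta\mu\le\mu$.

**Accuracy.** Let $\mathcal E$ be the event that $\|\theta_0-\theta^*\|\le R$ and, in the pure DP case, that

$$e^{-\eta}\operatorname{tr}A^{-1/2}\le T\le e^\eta\operatorname{tr}A^{-1/2}.$$

The first condition fails with probability at most $n^{-10}$. For the second, step 2(a) uses a randomized trace estimator (Hutchinson, 1989). Divided by its mean, it is a weighted sum of independent $\chi_1^2$ variables. The weights sum to one and are at most $1/M$. By Bernstein's inequality, its logarithm exceeds $\eta/3$ in absolute value with probability at most $n^{-10}$.

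By (2), the same bound holds for the Laplace noise, and $\beta/4\le\eta/3$. The clipping interval contains $\operatorname{tr}A^{-1/2}$. Thus $\mathbb P[\mathcal E^c]\le3n^{-10}$.

The event $\mathcal E^c$ contributes at most $6n^{-8}$ to the risk. Step 4 contributes at most $2n\Delta(1+2d/(\eta p))\le6n^{-8}$. Both are absorbed in the stated bounds, because $H\preceq2\kappa I$ implies $\eta\operatorname{tr}H^{-1}/p^2\ge1/n$.

On $\mathcal E$ we have $\theta^*\in\mathcal K\subseteq\mathbb B(\theta^*,2R)$. The optimality of $\theta_Z$ and the lower curvature bound give

$$\mathcal L(\theta_Z)-\mathcal L(\theta^*)\le\langle Z,\theta^*-\theta_Z\rangle-\tfrac12\|\theta^*-\theta_Z\|_H^2\le\tfrac12Z^\top H^{-1}Z. \tag{3}$$

Without Assumption 2, inequality (3) still holds with $H=I$.

*Pure DP.* Condition on $(\theta_0,T)$ in $\mathcal E$. Then

$$\operatorname{tr}\Sigma^{-1}\le\frac{\operatorname{tr}A^{-1/2}+\omega d}{t}\le\frac{(e^\eta+\eta)T}{t}\le(1-\eta)L^2.$$

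By Lemma 1, the expectation of (3) is at most

$$\tfrac12\operatorname{tr}(H^{-1}\Sigma)+\frac{300}{\eta L^2}\operatorname{tr}H^{-1}.$$

Since $H\preceq A\preceq bH$,

$$\Sigma\preceq tA^{1/2}\preceq t\sqrt b\,H^{1/2},\qquad t\le(1+C\eta)\varepsilon^{-2}\operatorname{tr}H^{-1/2}.$$

This proves the spectral bound. For the worst-case bound, use $H=I$ in (3) and $\operatorname{tr}\Sigma\le dt/\omega\le Cd^2/(\eta\varepsilon^2)$.

*GDP.* The noise is centered, with covariance

$$\Big(L^{-2}+\frac{(d+1)\beta^2R^2}{\eta^2\mu^2}\Big)I.$$

By (2) and the choice of $R$, we have $\beta R\sqrt{d+1}\le\eta^2$. The covariance is therefore at most $(1+C\eta)\mu^{-2}I$. Both GDP bounds follow from (3).

**Computation.** Condition (1) implies $\kappa\le n$, so each solve in Appendix B costs $\tilde O(n)$ queries in expectation. Step 2(a) uses $\tilde O(\eta^{-2})$ solves. By Lemma 1, the expected number of rounds of Algorithm 1 is at most $100+300(1+d)^2n^{-10}=O(1)$.

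The cost of a round, and of step 4, depends only polylogarithmically on $1+\lambda$ and on the norms of the noise vectors. These quantities have means polynomial in $n$. Wald's identity, applied given $(\theta_0,T)$, yields a total of $\tilde O(n/\eta^2)$ queries. ∎

## D Proof of Theorem 2

**Algorithm 3: Iterated localization**

Put $J=\lceil\log_4(4+n/s)\rceil$, $\lambda_j=8^{j-1}$ and $F_1=\mathcal L$. For $j=1,\dots,J$:

1. Compute $\tilde x_j$ within $\min\{1,s\}/(2\lambda_j)$ of $x_j=\arg\min_\Theta F_j$.
2. Set $\theta_j=\Pi\big(\tilde x_j+2\lambda_j^{-1}\mathsf N(2^{-j}p)\big)$.
3. Set $F_{j+1}=\mathcal L+\frac{\lambda_{j+1}}2\|\cdot-\theta_j\|^2$.

Return $\theta_J$.

**Privacy.** The function $F_j$ is $\lambda_j$-strongly convex. Given the earlier releases, (F3) shows that $\tilde x_j$ has sensitivity at most $2/\lambda_j$. Round $j$ is thus $2^{-j}p$-private, and these parameters sum to less than $p$.

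**Accuracy.** The noise is centered and $\Pi$ is nonexpansive, so

$$\mathbb E\|\theta_j-x_j\|^2\le(\tfrac14+8\cdot4^j)\,s^2/\lambda_j^2\le9\cdot4^js^2/\lambda_j^2.$$

From $F_{j+1}(x_{j+1})\le F_{j+1}(x_j)$ we get $\mathcal L(x_{j+1})-\mathcal L(x_j)\le4\lambda_j\|\theta_j-x_j\|^2$. Sum this from $x_1=\theta^*$, and use the $2n$-Lipschitz bound to pass from $x_J$ to $\theta_J$:

$$\mathbb E\mathcal L(\theta_J)-\mathcal L(\theta^*)\le36s^2\sum_{j\ge1}4^j8^{1-j}+48ns\,4^{-J}\le288s^2+48s^2.$$

**Computation.** The algorithm makes $J$ calls to the certified solver of Appendix B. ∎

## E Proofs of Theorem 3 and Corollary 1

### E.1 Reduction to summation

Put $W=H^{-1}\preceq I$. Let $\mathcal S_k$ be the minimax value of $\mathbb E\|Y-S\|_W^2$ for privately estimating the sum $S$ of at most $k$ vectors in the unit ball. We claim that

$$\mathcal R_k(D)\ge\mathcal S_k/2. \tag{4}$$

Adding the corresponding linear losses gives the objective $\mathcal L_D-\langle S,\cdot\rangle$. By (F3), its minimizer is within $k$ of $\theta^*$. Given an output $\theta$, we define an estimate $Y$ using only $\theta$ and the fixed dataset $D$.

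If $\|\theta-\theta^*\|>2k$, set $Y=0$. The excess loss at $\theta$ is at least $k^2/2\ge\frac12\|S\|_W^2$.

Otherwise, let $Y$ be the projection of $\nabla\mathcal L_D(\theta)$ onto $\mathbb B(0,k)$ in the norm $\|\cdot\|_W$. Put $g=\nabla\mathcal L_D(\theta)-S$ and $r=\min\{\|g\|_W,2k\}$. Then $\|Y-S\|_W\le r$. If $g\ne0$, the step $-rWg/\|g\|_W$ from $\theta$ stays in $\mathbb B(\theta^*,4k)$ and has $H$-norm $r$. It lowers the objective by at least $r\|g\|_W-r^2/2\ge r^2/2$.

In both cases the excess loss is at least $\frac12\|Y-S\|_W^2$. This proves (4).

### E.2 Proof of part 1

Work in an eigenbasis of $H$. For pure DP, take the coordinate blocks $I_0=\{1\}$ and $I_i=\{2^{i-1}+1,\dots,2^i\}$ for $2\le2^i\le d$. For GDP, take the $d$ singletons. Put $d_i=|I_i|$ and $k_i=\lfloor d_i/p\rfloor\ge d_i/(2p)$.

By a volume comparison, the unit ball of block $i$ contains at least $8^{d_i}$ points at mutual distance at least $1/8$. For each block, independently choose one such point $v_i$ uniformly, and include $k_i$ copies of it. This uses at most $d/p$ vectors.

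Condition on all blocks other than $i$. The events $\{\|Y_{I_i}-k_iv\|<k_i/16\}$ are disjoint for distinct packing points $v$. On the dataset with block $i$ omitted, their average probability is at most $8^{-d_i}$. By group privacy and concavity, the event for the true $v_i$ has probability at most

- $(e/8)^{d_i}<1/2$ under pure DP;
- $\Phi(\Phi^{-1}(1/8)+1)<1/2$ under GDP.

Hence $\mathbb E\|Y_{I_i}-S_{I_i}\|^2\ge k_i^2/512$. Summing over blocks gives $\mathcal S_k\ge c\operatorname{tr}W/\mu^2$ under GDP. Under pure DP it gives

$$\mathcal S_k\ge\frac c{\varepsilon^2}\sum_{2^i\le d}\frac{4^i}{h_{2^i}}\ge\frac c{2\varepsilon^2}\sum_{j=1}^d\frac j{h_j}.$$

The last step groups the indices $j\in[2^i,2^{i+1})$. Finally, Cauchy–Schwarz gives $(\sum_jh_j^{-1/2})^2\le(1+\ln d)\sum_jj/h_j$. Now apply (4). ∎

### E.3 Proof of part 2

The sequence $\mathcal S_k$ depends only on $W$ and $p$. It is nondecreasing, and it is bounded because one may add $\mathsf N(p)$. Let $\sigma^2$ be its limit. By (4), it suffices to bound $\sigma$ from below.

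**Passing to data-independent noise.** Let $u_1,u_2,\dots$ be dense in the unit ball. For an integer $N$, take a private estimator for at most $N^2$ vectors with risk at most $\sigma^2+1/N$. Form a random dataset in which $u_1,\dots,u_N$ have independent multiplicities, each uniform on $\{0,\dots,N-1\}$. Let $Z_N=Y-S$ be the error on this dataset.

Fix $j\le N$ and add one copy of $u_j$. This changes the law of the dataset by at most $1/N$ in total variation. If $Y'$ is the new estimate, the law of $Y'-S$ is therefore within $1/N$ of that of $Z_N+u_j$. Privacy gives, for every continuous $g:\mathbb R^d\to[0,1]$,

$$\mathbb Eg(Z_N+u_j)\le\phi(\mathbb Eg(Z_N))+1/N.$$

Since $W\succ0$, the laws of $Z_N$ are tight. Let $Z$ be a subsequential weak limit. Then $\mathbb E\|Z\|_W^2\le\sigma^2$ and $\mathbb Eg(Z+u_j)\le\phi(\mathbb Eg(Z))$ for all $j$. Continuity extends the inequality to all $\|u\|\le1$. Approximation in $L^1$ extends it to indicators of Borel sets. Applying it also to $-u$ shows that the laws of $Z$ and $Z+u$ satisfy the privacy inequality in both directions.

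**GDP.** For a unit vector $u$, these two laws are a post-processing of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$, by Blackwell's theorem (see Dong et al., 2022). Their $\chi^2$ divergence is thus at most $e^{\mu^2}-1$. The means of $\langle u,\cdot\rangle$ under the two laws differ by one. Cauchy–Schwarz gives $\operatorname{Var}\langle u,Z\rangle\ge1/(e^{\mu^2}-1)$. Summing over eigenvectors of $W$ gives

$$\sigma^2\ge\frac{\operatorname{tr}W}{e^{\mu^2}-1}.$$

**Pure DP.** Add an arbitrarily small independent Gaussian to $Z$. This preserves privacy and changes the second moment arbitrarily little. We may thus assume that $Z$ has a continuous density $f$. Splitting a shift into steps of length at most one gives

$$f(z+u)\ge e^{-\varepsilon(\|u\|+1)}f(z)\qquad\text{for all }z,u.$$

Put $B=W^{1/2}$. For $r>0$, a linear change of variables and Jensen's inequality give

$$1=\det(I+rB)\int f(z+rBz)\,dz\ge\det(I+rB)\,\mathbb Ee^{-\varepsilon(r\|BZ\|+1)}\ge\det(I+rB)\,e^{-\varepsilon(r\sigma+1)}.$$

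Hence $\varepsilon\sigma\ge(\ln\det(I+rB)-\varepsilon)/r$. We use this twice.

- Since $\ln\det(I+rB)\ge r\operatorname{tr}B-\frac{r^2}2\operatorname{tr}W$, the choice $r=\sqrt{2\varepsilon/\operatorname{tr}W}$ gives $\varepsilon\sigma\ge\operatorname{tr}B-\sqrt{2\varepsilon\operatorname{tr}W}$.
- Since $\det(I+rB)\ge1+r\operatorname{tr}B$, the choice $r=3/\operatorname{tr}B$ gives $\varepsilon\sigma\ge\frac{\ln4-1}3\operatorname{tr}B\ge\frac18\operatorname{tr}B$.

Choose $k_0$ with $\mathcal S_{k_0}\ge(1-\eta)\sigma^2$ and apply (4). ∎

### E.4 Proof of Corollary 1

In the original units, all datasets in the neighborhood of $D_n$ have minimizers within $kG/(\alpha n)=o(1)$ of $\theta_n^*$. The balls in Assumption 2 and Theorem 3 also have radius $o(1)$. On these balls, the Hessian lies between $(1-o(1))n\bar H$ and $(1+o(1))n\bar H$.

For the upper bound, apply Theorem 1 with the fixed value $\eta=d_{\rm eff}^{-1/2}/12$. Condition (1) holds for large $n$, and $b\to1$. The ratio is therefore at most

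$$1+C\eta+\frac{C}{\eta\,d_{\rm eff}}+o(1)=1+O(d_{\rm eff}^{-1/2})+o(1).$$

For the lower bound, fix $\delta\in(0,1)$. Apply part 2 of Theorem 3 with $H=(1+\delta)n\bar H$ and $\eta=\delta$. Its threshold $k_0$ does not depend on $n$. Let $n\to\infty$, and then $\delta\to0$. ∎
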